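# On optimal distributions for the volume of the M-dominated space

Claude

*Autonomous unpublished manuscript*

**Abstract** Braun, Shukla and Schmeck turned a tradeoff bound $M$ into a dominance relation and proposed to approximate Pareto fronts by $\mu$ points of maximal M-dominated volume. They expected these points to respect the bound and to gather where tradeoffs are balanced. We show that, with $m$ objectives, the outcome changes at $M=m-1$.

For any compact set of objective vectors we determine the limit of $\mu^{1/(m-1)}$ times the missed volume. It can be positive only if $M>m-1$. When it is positive, both expectations hold asymptotically: all but $o(\mu)$ points obey the bound exactly, and their limit density increases strictly with the balance of the tradeoffs.

For smooth, positively curved convex problems with $m\ge3$ and a distant reference point, we also show where the expectations fail. If $M>m-1$, the limit is positive, yet $\Omega(\mu^{1-1/(m-1)^2})$ points violate any prescribed tradeoff bound. If $1\le M\le m-1$, the optimal sets collapse onto an explicit subset of dimension $m-2$, with an explicit limit distribution. For $M<m-1$ they eventually avoid a neighborhood of the knee.

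**Keywords** multi-objective optimization · proper Pareto optimality · M-domination · hypervolume · optimal $\mu$-distributions

## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $k$, $I$ | Number of objectives, $k=m-1$, $I=\{1,\dots,m\}$ |
| $M$, $\varepsilon$ | Tradeoff bound, $\varepsilon=1/(M+1)$ |
| $D$, $K_i$ | M-domination cone and its convex pieces |
| $Y$, $Y_M$ | Attainable objective vectors and the M-proper ones |
| $r$ | Reference point |
| $S_\mu$, $\Delta_\mu$ | An optimal set of at most $\mu$ points and the volume it misses |
| $\lambda$, $\psi(\lambda)$ | Tradeoff weights and the density function |
| $\Sigma$ | Skeleton of a convex problem |
| $\mathbf e_i$, $\mathbf 1$ | Unit vectors and the vector of ones |

## 1 Introduction and motivation

Geoffrion's proper Pareto optimality [9] excludes solutions with unbounded tradeoffs. Braun, Shukla and Schmeck [5] fixed the bound at a value $M$, called the resulting relation *M-domination*, and decomposed the M-dominated space into polyhedral cones. Their purpose was to select finite approximation sets by maximizing M-dominated volume. They closed with two predictions: the selected solutions should respect the bound $M$, and they should be denser where tradeoffs are balanced. This paper examines both predictions for large sets.

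For the ordinary hypervolume, the limit density on bi-objective fronts was derived in [2]. Results for three objectives concern extreme points and special linear fronts [1, 13, 14]; see the survey [11]. A density for more objectives was conjectured in [3]. Hypervolumes based on simplicial cones reduce to the ordinary one by a linear map [6].

M-domination is outside this theory, because its cone is not convex for $m\ge3$. With a convex cone, a dominated point can be replaced by a point that dominates it without losing volume. Here an M-dominated point may cover space that no other solution covers. Even the first prediction therefore needs proof, and in its literal form it turns out to be false.

Our contributions are the following.

- For every compact $Y$ we determine $\lim\mu^{1/(m-1)}\Delta_\mu$. When it is positive, we obtain the limit distribution of the optimal sets (Theorem 1). No smoothness, convexity or connectedness is assumed.
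- The density function is symmetric and strictly concave in the tradeoff weights, and has a closed form up to a factor $2^{1/m}$ (Theorem 2). This proves the second prediction when the limit is positive.
- Under the same condition, all but $o(\mu)$ points satisfy the tradeoff bound exactly (Theorem 3).
- For smooth, positively curved convex problems with $m\ge3$ and a distant reference point, we identify a *skeleton* of dimension $m-2$ that contains arbitrarily bad tradeoffs. For $M>m-1$ it attracts $\Omega(\mu^{1-1/(m-1)^2})$ points (Theorem 4). For $1\le M\le m-1$ it attracts all points, and a different limit law holds (Theorems 5 and 6).

Several tools come from quantization. The volume and random coding bounds go back to Zador [16]; see also [10]. We combine a variational view of point densities, as in [4], with the blow-up method of [8]. The proof of Theorem 3 uses Lloyd's device of moving a point while keeping its cell fixed [12].

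Section 2 fixes the concepts. Section 3 proves the limit law, and Section 4 analyzes where the optimal points lie. Section 5 concludes.

## 2 Multi-objective optimization concepts

We minimize $m\ge2$ objectives. The set $Y\subset\mathbb R^m$ of attainable objective vectors is nonempty and compact. Vector inequalities are componentwise. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1 (M-domination [5])** Let $M\ge1$, $\varepsilon=1/(M+1)$ and
$$D=\{d\in\mathbb R^m:\ \varepsilon\max_i d_i+(1-\varepsilon)\min_i d_i>0\}.$$
A point $u$ *M-dominates* $v$ if $v-u\in D$. The elements of $Y_M=Y\setminus(Y+D)$ are called *M-proper*.

The cone $D$ is open and satisfies $D+\mathbb R^m_+\subseteq D$. It is the union of the open convex cones
$$K_i=\{d:\ d_i>0,\ \ \varepsilon d_i+(1-\varepsilon)d_j>0\ \text{ for all } j\ne i\},$$
which appear in [15]. The closure $\overline K_i$ is generated by $\mathbf g_i=\mathbf e_i-\varepsilon\mathbf 1$ and the $\mathbf e_j$ with $j\neq i$. In Sections 2 and 3 we also allow $\varepsilon=0$, where $D$ is the open positive orthant. This auxiliary case is needed in Section 4.4.

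**Definition 2 (M-hypervolume)** Let $r>y$ for all $y\in Y$. For $S\subseteq Y$ put
$$\mathrm{HV}(S)=\operatorname{vol}\{v\in S+D:\ v<r\},\qquad \Delta(S)=\mathrm{HV}(Y)-\mathrm{HV}(S).$$
We write $S_\mu$ for any minimizer of $\Delta$ among sets of at most $\mu$ points, and $\Delta_\mu=\Delta(S_\mu)$.

The set $\{v\in Y+\overline D:v\le r\}$ is compact, and minimizers exist by continuity. The *gain* of $u\in Y$ is $\mathrm{HV}(S_\mu\cup\{u\})-\mathrm{HV}(S_\mu)$. The *contribution* of $y\in S_\mu$ is $\mathrm{HV}(S_\mu)-\mathrm{HV}(S_\mu\setminus\{y\})$. Removing $y$ cannot reduce the volume that $u$ adds, and exchanging $y$ for $u$ cannot improve $S_\mu$. Hence
$$\text{every gain is at most every contribution.}\tag{1}$$

We describe dominated spaces by graphs. Write $v=(x,0)+t\mathbf 1$ with $x=\pi v\in\mathbb R^k$, so that $dv=dx\,dt$. Then $D=\{t>\varphi(x)\}$, where
$$\varphi(x)=-\varepsilon\max_i\,(x,0)_i-(1-\varepsilon)\min_i\,(x,0)_i .$$
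This function is positively homogeneous and linear on each cell of a finite hyperplane arrangement. Let $L$ be a Lipschitz constant for it. For $y=(p,0)+s\mathbf 1$ define
$$h_y(x)=s+\varphi(x-p),\qquad G_S=\min_{y\in S}h_y,\qquad G=G_Y,\qquad e_S=G_S-G .$$
Then $S+D=\{t>G_S(x)\}$. The gap $e_S$ is nonnegative and $2L$-Lipschitz. A point $y\in S$ with $h_y(x)=G_S(x)$ is a *server* of $x$ in $S$.

Put $\hat G(x)=(x,0)+G(x)\mathbf 1$. The M-proper points are exactly the points of $Y$ on this graph. Thus $Y_M=\hat G(E)$ for a compact set $E\subset\mathbb R^k$.

**Definition 3 (Tradeoff weights)** Where $G$ is differentiable, $\lambda(x)$ denotes the normal of the graph at $\hat G(x)$ with coordinate sum one. Thus $\lambda_i(x)=-\partial_iG(x)$ for $i\le k$. We set
$$\Lambda=\{\lambda:\ \lambda\cdot\mathbf 1=1,\ \lambda\ge\varepsilon\mathbf 1\},\qquad \Lambda^\circ=\{\lambda\in\Lambda:\ \lambda>\varepsilon\mathbf 1\},$$
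and $\varphi_\lambda(z)=\varphi(z)+\lambda\cdot(z,0)$.

The number $\varphi_\lambda(z)$ equals $\lambda\cdot d$ for the boundary point $d$ of $D$ over $z$. Testing on the generators $\mathbf g_i$ and $\mathbf e_j$ gives two facts:

- $\varphi_\lambda\ge0$ if and only if $\lambda\in\Lambda$. In this case $\varphi_\lambda$ is $2L$-Lipschitz.
- $\varphi_\lambda\ge\kappa|\cdot|$ for some $\kappa>0$ if and only if $\lambda\in\Lambda^\circ$.

Note that $\Lambda^\circ\neq\emptyset$ exactly when $M>m-1$.

For $x\in E$ we have $G(x+z)\le G(x)+\varphi(z)$, so $\lambda(x)\in\Lambda$ wherever it is defined. Let $E^\circ$ be the set of density points of $E$ at which $G$ is differentiable and $\lambda(x)\in\Lambda^\circ$. We use Rademacher's theorem, Lebesgue's density theorem, and the fact that measurable functions are approximately continuous almost everywhere [7].

## 3 A limit law for the M-hypervolume

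### 3.1 Flat fronts

**Definition 4 (Density function)** For $\lambda\in\Lambda$ and $\omega,\alpha\ge0$ let
$$F_\lambda(T;\omega,\alpha)=\inf_P\Big\{\omega\int_{[0,T]^k}\min_{p\in P}\varphi_\lambda(z-p)\,dz+\alpha|P|\Big\},$$
where $P\subset\mathbb R^k$ is finite and nonempty. Put $\psi(\lambda)=\inf_{T>0}T^{-k}F_\lambda(T;1,1)$.

**Lemma 1**

(a) *$T^{-k}F_\lambda(T;\omega,\alpha)\ge\psi(\lambda)\,\omega^{k/m}\alpha^{1/m}$, with equality in the limit $T\to\infty$.*

(b) *$\psi=0$ on $\Lambda\setminus\Lambda^\circ$.*

(c) *For $\lambda\in\Lambda^\circ$ and $\chi(\lambda)=\int_De^{-\lambda\cdot v}dv$,*
$$\big(m!/\chi(\lambda)\big)^{1/m}\le\psi(\lambda)\le\big(2\,m!/\chi(\lambda)\big)^{1/m}.\tag{2}$$

*Proof* (a) Covering a large cube by smaller ones gives $F_\lambda(T;1,1)\le\lceil T/T_0\rceil^kF_\lambda(T_0;1,1)$. So the infimum defining $\psi$ is a limit. If $\omega s^m=\alpha>0$, rescaling gives $F_\lambda(T;\omega,\alpha)=\alpha F_\lambda(T/s;1,1)$. The case $\omega\alpha=0$ is trivial.

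(b) There is a unit vector $u$ with $\varphi_\lambda(u)=0$. Choose $O((T/\delta)^{k-1})$ rays of direction $u$ that pass within $\delta$ of every point of the cube, and let $P$ consist of their initial points. Letting $T\to\infty$ gives $\psi(\lambda)\le2L\delta$ for every $\delta>0$.

(c) Let $V=\operatorname{vol}\{\varphi_\lambda<1\}$. Then $\chi(\lambda)=\int e^{-\varphi_\lambda}dz=k!\,V$. If $|P|=\rho T^k$, the mean of $\min_p\varphi_\lambda(z-p)$ over the cube is at least
$$\int_0^\infty(1-\rho Vs^k)_+\,ds=\tfrac km(\rho V)^{-1/k}.$$
Since $\min_{\rho>0}(c\rho^{-1/k}+\rho)=m(c/k)^{k/m}$, the lower bound follows.

For the upper bound, let $\varphi_\lambda\ge\kappa|\cdot|$. Take a grid of $O((T/H)^k)$ points that keeps the minimum below $H$. Add a Poisson process of intensity $\rho$ in the $H/\kappa$-neighborhood of the cube. The expected minimum at each point of the cube is at most
$$\int_0^He^{-\rho Vs^k}ds\le\Gamma(1+1/k)(\rho V)^{-1/k}.$$
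Let $T\to\infty$, then $H\to\infty$, and optimize $\rho$. The result exceeds the lower bound by the factor $\Gamma(2+1/k)^{k/m}$. By log-convexity of $\Gamma$ on $[2,3]$, this is at most $2^{1/m}$. □

### 3.2 Putting a price on points

We replace the bound on $|S|$ by a price per point. The parameter $\eta\to0$ is the typical spacing, and limits are taken along arbitrary sequences.

Fix $x\in E^\circ$, and put $\lambda=\lambda(x)$ and $\sigma(y)=\lambda\cdot(y-\hat G(x))$. Then for all $y$ and $z$,
$$h_y(z)=G(x)+\nabla G(x)\cdot(z-x)+\sigma(y)+\varphi_\lambda(z-\pi y).\tag{3}$$

**Lemma 2 (Localization)** *Let $x\in E^\circ$. Suppose that $z=x+O(\eta)$, $y\in Y$ and $h_y(z)-G(z)=O(\eta)$. Then $y=\hat G(x)+O(\eta)$, $\sigma(y)\ge-o(\eta)$, and*
$$h_y(z)-G(z)=\sigma(y)+\varphi_\lambda(z-\pi y)+o(\eta).$$
*The errors are uniform when $x$ and the constants in the hypotheses are fixed.*

*Proof* Suppose that $x$ had a server $y'\in Y$ with $\pi y'\ne x$. The function $h_{y'}-G\ge0$ vanishes at $x$. Differentiating along the ray from $\pi y'$ through $x$ gives $\varphi_\lambda(x-\pi y')=0$, which is impossible. So $\hat G(x)$ is the only server of $x$ in $Y$, and $y\to\hat G(x)$ by compactness.

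The displayed formula follows from (3). From $h_y(\pi y)\ge G(\pi y)$ we get $\sigma(y)\ge-o(|\pi y-x|)$. Since $\varphi_\lambda\ge\kappa|\cdot|$, the formula forces $|\pi y-x|=O(\eta)$ and then $\sigma(y)=O(\eta)$. □

Section 4.4 requires weighted volumes. Let $w\ge0$ be a bounded Borel function on $Y+D$ with bounded support, and put
$$\Delta_w(S)=\int_{(Y+D)\setminus(S+D)}w .$$
Let $w^+(x)$ and $w^-(x)$ be the upper and lower limits of $w(v)$ as $v\to\hat G(x)$ within $Y+D$.

**Proposition 1**
$$\limsup_{\eta\to0}\ \inf_{S}\big\{\Delta_w(S)/\eta+\eta^k|S|\big\}\le\int_E\psi(\lambda(x))\,w^+(x)^{k/m}dx .$$

*Proof* Fix an integer $T$ and tile $\mathbb R^k$ by cubes of side $T\eta$. For the tile $Q$ containing $x$, put
$$f_\eta(x)=T^{-k}\inf_{S\neq\emptyset}\Big\{\eta^{-m}\int_Q\int_0^{e_S(z)}w(\hat G(z)+t\mathbf 1)\,dt\,dz+|S|\Big\}.$$
Take the union of nearly optimal sets for the tiles that meet the projected support of $w$. This bounds the infimum in the proposition by the integral of $f_\eta$ over a fixed bounded set. Taking a server in $Y$ for the center of each of the $T^k$ subcubes shows that $f_\eta\le C$, independently of $T$ and $\eta$.

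*Points of $E$.* Let $x$ be a density point of $E$ at which $G$ is differentiable. Scale any fixed configuration $P$ from Definition 4 by $\eta$ and translate it along with the cube to $Q$. Move its points by $o(\eta)$ into $E$ and lift them by $\hat G$. On $Q$, the resulting gap is $\min_p\varphi_{\lambda(x)}(z-p)+o(\eta)$. Hence
$$\limsup_{\eta\to0} f_\eta(x)\le T^{-k}F_{\lambda(x)}(T;w^+(x),1).$$

*Points outside $E$.* Let $y(z)$ be the lexicographically first server of $z$ in $Y$. This is a Borel function. Take $x\notin E$ at which $G$ is differentiable and both $\nabla G$ and $y(\cdot)$ are approximately continuous. Then $u=x-\pi y(x)\neq0$.

Choose $O((T/\delta)^{k-1})$ segments of length $O(\eta)$, parallel to $u$, that pass within $\delta\eta$ of every point of $Q$. Within $o(\eta)$ of each segment there is a differentiability point $z$ with $\nabla G(z)\to\nabla G(x)$ and $y(z)\to y(x)$.

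The function $h_{y(z)}$ is affine on the ray from $\pi y(z)$ through $z$, and it touches $G$ from above at $z$. Its slope on that ray is therefore the directional derivative of $G$ at $z$. Consequently $h_{y(z)}-G=o(\eta)$ on the segment. These servers leave a gap of at most $2L\delta\eta+o(\eta)$ on $Q$. With $\delta=T^{-1/k}$ we obtain $\limsup f_\eta(x)\le CT^{-1/k}$.

The two cases cover almost every $x$. Apply the reverse Fatou lemma as $\eta\to0$ and again as $T\to\infty$, using Lemma 1(a). □

The matching lower bound holds even for the truncated quantity
$$\Delta_w^{H}(S)=\int_{E^\circ}\int_0^{\min(e_S(x),H\eta)}w(\hat G(x)+t\mathbf 1)\,dt\,dx\ \le\ \Delta_w(S).$$

**Proposition 2** *Let $a:Y\to[0,\infty)$ be bounded and lower semicontinuous. With $C$ independent of $H>0$,*
$$\liminf_{\eta\to0}\ \inf_S\Big\{\Delta^H_w(S)/\eta+\eta^k\sum_{y\in S}a(y)\Big\}\ge\int_E\psi(\lambda(x))\,w^-(x)^{k/m}a(\hat G(x))^{1/m}dx-CH^{-k}.$$

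*Proof* Add to $S$ servers in $Y$ for a grid of at most $C(H\eta)^{-k}$ points, so that $e_S\le H\eta$ on a fixed neighborhood of $E$. This raises the expression in braces by at most $CH^{-k}$.

Tile as before. For the tile $Q$ containing $x$, put
$$f_\eta(x)=T^{-k}\Big\{\eta^{-m}\int_{Q\cap E^\circ}\int_0^{e_S(z)}w(\hat G(z)+t\mathbf 1)\,dt\,dz+\sum_{y\in S,\ \pi y\in Q}a(y)\Big\}.$$
The expression to be bounded now equals $\int f_\eta$.

Let $x\in E^\circ$ be a density point of $E^\circ$, let $\kappa=\min_{|z|=1}\varphi_{\lambda(x)}(z)$, and put $b=2(H+1)/\kappa$. If $T>b$, let $Q'$ be the cube of side $(T-b)\eta$ concentric with $Q$.

By Lemma 2, for small $\eta$ every server $y\in S$ of a point $z\in Q'$ has $\pi y\in Q$. Moreover $y\to\hat G(x)$ and $e_S(z)\ge\varphi_{\lambda(x)}(z-\pi y)-o(\eta)$. The set $Q\setminus E^\circ$ has volume $o(\eta^k)$. Lemma 1(a) therefore gives
$$\liminf_{\eta\to0} f_\eta(x)\ge(1-b/T)_+^k\,\psi(\lambda(x))\,w^-(x)^{k/m}a(\hat G(x))^{1/m}.$$
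Apply Fatou's lemma and let $T\to\infty$. By Lemma 1(b), the set $E\setminus E^\circ$ contributes nothing to the integral. □

### 3.3 The limit law

**Lemma 3** *Let $q\ge1$, let $\nu$ be a measure on $Y$ of finite mass $\Psi$, and put $J_\eta(S;a)=\Delta(S)/\eta+\eta^q\sum_{y\in S}a(y)$. Suppose that*
$$\limsup_{\eta\to0}\inf_SJ_\eta(S;1)\le\Psi,\qquad\liminf_{\eta\to0}\inf_SJ_\eta(S;a)\ge\int a^{1/(q+1)}d\nu$$
*for all continuous $a>0$. Then $\mu^{1/q}\Delta_\mu\to q\,(\Psi/(q+1))^{1+1/q}$. If $\Psi>0$, then $\mu^{-1}\sum_{y\in S_\mu}\delta_y\to\nu/\Psi$ weakly.*

*Proof* Consider any sets $S$, depending on $\eta$, with $\limsup J_\eta(S;1)\le\Psi$. For continuous $b$ and small $|\tau|$, the choice $a=1+\tau b$ gives
$$\liminf\ \tau\eta^q\sum_{y\in S}b(y)\ge\int\big((1+\tau b)^{1/(q+1)}-1\big)d\nu .$$
Letting $\tau\to0$ from both sides yields
$$\eta^q\sum_{y\in S}b(y)\to\frac1{q+1}\int b\,d\nu,\qquad\text{and hence}\qquad\frac{\Delta(S)}\eta\to\frac{q\Psi}{q+1}.\tag{4}$$
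If $\Psi=0$, take $\eta=\mu^{-1/q}$. Near-minimizers then have $o(\mu)$ points and $\Delta=o(\eta)$, as required.

If $\Psi>0$, define $\eta$ by $\eta^q\mu=\Psi/(q+1)$. By (4), near-minimizers at scale $(1+\tau)\eta$ eventually have at most $\mu$ points, for every $\tau>0$. Thus $\limsup\Delta_\mu/\eta\le q\Psi/(q+1)$. It follows that $\limsup J_\eta(S_\mu;1)\le\Psi$, so (4) applies to $S_\mu$. □

**Theorem 1 (Limit law)** *Let $Y$ be compact. Let $\nu$ be the image under $\hat G$ of the measure $\psi(\lambda(x))\,dx$ on $E$, and let $\Psi$ be its mass. Then*
$$\lim_{\mu\to\infty}\mu^{1/(m-1)}\Delta_\mu=(m-1)\,(\Psi/m)^{m/(m-1)} .$$
*If $\Psi>0$, then $\mu^{-1}\sum_{y\in S_\mu}\delta_y\to\nu/\Psi$ weakly. If $M\le m-1$, then $\Psi=0$.*

*Proof* Apply Propositions 1 and 2 to the indicator $w$ of $\{v<r\}$, for which $w^\pm=1$ on $E$. Let $H\to\infty$ and use Lemma 3 with $q=k$. The last claim follows from Lemma 1(b). □

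The surface element of the graph is $|\lambda(x)|\,dx$. So $\nu$ has density $\psi(\lambda)/|\lambda|$ with respect to surface area on $Y_M$.

**Corollary 1** *The function $\psi$ is symmetric. For $\varepsilon=0$ it equals $c_m(\prod_i\lambda_i)^{1/m}$ with a constant $c_m>0$.*

*Proof* Extend $\psi$ homogeneously of degree one. Let $Y$ be a flat $k$-dimensional disk with normal in $\Lambda^\circ$, and let $N$ be its area times its positive unit normal. Then $Y_M=Y$ and $\Psi=\psi(N)$.

Let $A$ be a permutation matrix or, if $\varepsilon=0$, a positive diagonal matrix of determinant one. Replacing $(Y,r)$ by $(AY,Ar)$ leaves $\Delta_\mu$ unchanged and replaces $N$ by $A^{-T}N$. Theorem 1 gives $\psi(A^{-T}N)=\psi(N)$. Both claims follow, and $c_m>0$ by (2). □

The form obtained for $\varepsilon=0$ is the one conjectured in [3].

*Remark 1* The condition $\Psi>0$ says that $E^\circ$ has positive measure. For $M>m-1$ it holds whenever the Pareto front is a $C^1$ hypersurface without boundary near a minimizer $y^\circ$ of $\mathbf 1\cdot y$ on $Y$.

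Indeed, $\mathbf 1\cdot d\ge(1-k/M)\|d\|_\infty$ on $D$. If a front point near $y^\circ$ were M-dominated, it would be M-dominated by a Pareto optimal point, and by this inequality that point would also be near $y^\circ$. But chords of the front near $y^\circ$ are almost orthogonal to $\mathbf 1$, which contradicts the same inequality. So a neighborhood of $y^\circ$ in the front is M-proper, with weights close to $\mathbf 1/m\in\Lambda^\circ$.

## 4 The location of optimal points

From now on $1\le M<\infty$.

### 4.1 Balanced tradeoffs

**Theorem 2 (Balance)** *Let $M>m-1$. Then $\psi$ is symmetric and strictly concave on $\Lambda^\circ$, and (2) holds with*
$$\chi(\lambda)=\frac{1-\varepsilon}{\prod_i\lambda_i}\sum_{\emptyset\ne B\subseteq I}(-1)^{|B|-1}\frac{\lambda(B)}{\lambda(B)-\varepsilon},\qquad\lambda(B)=\sum_{i\in B}\lambda_i .$$
*The surface density $\psi(\lambda)/|\lambda|$ strictly increases on $\Lambda^\circ$ whenever two weights are moved closer together with their sum fixed. Its only maximizer is $\mathbf 1/m$.*

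*Proof* To compute $\chi$ we use the maximum element decomposition of [5]. If $d_i=s>0$ is the largest coordinate of $d\in D$, the others range over $(-s/M,s]$. Hence
$$\chi(\lambda)=\sum_i\int_0^\infty e^{-\lambda_is}\prod_{j\ne i}\frac{e^{\lambda_js/M}-e^{-\lambda_js}}{\lambda_j}\,ds .$$
Expanding the products gives the formula.

The function $\varphi_\lambda$ is affine in $\lambda$. Minima, integrals and infima preserve concavity, so $\psi$ is concave.

For strictness, let $\lambda\in\Lambda^\circ$ be the midpoint of distinct $\lambda^\pm\in\Lambda$. Then $\varphi_{\lambda^\pm}(z)=\varphi_\lambda(z)\pm\xi\cdot z$ with $\xi\ne0$. For integers $T\to\infty$ and $Q=[0,T]^k$, choose $P$ such that $\Phi(z)=\min_{p\in P}\varphi_\lambda(z-p)$ satisfies
$$\int_Q\Phi+|P|=(\psi(\lambda)+o(1))T^k .$$
Define $\Phi^\pm$ from $\lambda^\pm$ and the same $P$. Let $p(z)$ be the first minimizer for $\Phi(z)$ in a fixed ordering of $P$. For $0<\tau\le1$ put $z'=z+\tau\xi/|\xi|$ and $W=\{z\in Q:p(z')\ne p(z)\}$.

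We have $2\Phi-\Phi^+-\Phi^-\ge0$. Also $\varphi_\lambda(z-p(z'))\le\Phi(z)+4L\tau$. Testing $\Phi^+(z)$ with $p(z')$ and $\Phi^-(z)$ with $p(z)$ gives, on $Q$,
$$(2\Phi-\Phi^+-\Phi^-)(z)\ge\xi\cdot(p(z')-p(z))-4L\tau1_W(z).$$
Write $\zeta(z)=\xi\cdot(p(z)-z)$. The first term on the right is $\tau|\xi|+\zeta(z')-\zeta(z)$. Since $|\zeta|\le C\Phi$, we have $\int_Q|\zeta|=O(T^k)$.

Integrate against $\vartheta(z/T)$, where $\vartheta$ is Lipschitz, has values in $[0,1]$, has integral $1/2$ and is compactly supported in $(0,1)^k$. Moving the shift from $\zeta$ to $\vartheta$ gives
$$\int_Q(2\Phi-\Phi^+-\Phi^-)\ge\tfrac12\tau|\xi|T^k-4L\tau\operatorname{vol}W-O(T^{k-1}).\tag{5}$$

To bound $\operatorname{vol}W$, divide $Q$ into unit cubes. At most $CT^k/H$ of them have $\Phi>H$ throughout. For any other cube, all minimizers for points within distance one of it lie within a distance $b(H)$ of it. At most $C(H)T^k/N$ cubes have more than $N$ points of $P$ within that distance.

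Near a remaining cube, and along any line, $p(z)$ is found by comparing at most $N$ piecewise affine functions with boundedly many pieces. So it changes at most $C(N)$ times there. Altogether,
$$T^{-k}\operatorname{vol}W\le C/H+C(H)/N+C(N)\tau .$$
Choose $H$, then $N$, then $\tau$, all independent of $T$, so that this is at most $|\xi|/(16L)$. Now (5) yields
$$2\psi(\lambda)-\psi(\lambda^+)-\psi(\lambda^-)\ge\tau|\xi|/4>0 .$$

Finally, moving two weights closer together produces a proper convex combination of $\lambda$ and a transposition of $\lambda$. By symmetry and strict concavity this increases $\psi$, and it decreases $|\lambda|$. Averaging over all permutations identifies the maximizer. □

### 4.2 Proper Pareto optimality of almost all points

Theorem 1 only places most points *near* $Y_M$, and $Y_M$ may have empty interior in the Pareto front. The next theorem places them *in* $Y_M$.

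**Theorem 3 (Properness)** *Let $Y$ be compact with $\Psi>0$. Then $|S_\mu\cap Y_M|/\mu\to1$. Moreover, every gain with respect to $S_\mu$ is $O(\mu^{-m/(m-1)})$.*

*Proof* Write $S=S_\mu$ and define $\eta$ by $\eta^k\mu=\Psi/m$. By Theorem 1, $\Delta_\mu/\eta\to k\Psi/m$.

*Step 1: contributions are large.* Theorem 1 gives $\Delta_\mu-\Delta_{2\mu}\ge c\eta$. So some point of $S_{2\mu}$ has gain at least $c\eta/(2\mu)$. By (1), every contribution is at least $c\eta^m$.

*Step 2: large gaps are rare.* For $\kappa\in(0,2L]$ let $E_\kappa=\{x\in E^\circ:\varphi_{\lambda(x)}\ge\kappa|\cdot|\}$. Fix $\theta>0$ with $(1+2L/\kappa)\theta<\kappa$, and fix $b>0$. Let $B_\mu$ be the set of $x\in E$ such that $e_S>\theta b\eta$ somewhere within distance $2b\eta$ of $x$.

For some $\gamma>0$, the integral of $\min(e_S,\gamma)$ over a fixed neighborhood of $E$ is at most $\Delta_\mu$. For $x\in B_\mu$ and large $\mu$, its integral over the ball of radius $3b\eta$ about $x$ is at least $c(\theta b\eta)^m$, because $e_S$ is Lipschitz. Fubini's theorem gives
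$$\operatorname{vol}B_\mu\le C/(\theta^mb),\tag{6}$$
with $C$ independent of $\theta$ and $b$.

In Steps 3 and 4 we fix $x\in E_\kappa$ and let $\mu\to\infty$ through values with $x\notin B_\mu$. Let $y$ be any server of $x$ in $S$, put $p=\pi y$, and use the notation of (3).

*Step 3: the cell of $y$ is local.* By Lemma 2, a server $y'\in S$ of a point $z'$ with $|z'-x|\le2b\eta$ satisfies
$$|\pi y'-z'|\le\theta b\eta/\kappa+o(\eta),\qquad-o(\eta)\le\sigma(y')\le\theta b\eta+o(\eta).$$
In particular $|p-x|<b\eta$.

Given $z$ with $|z-p|\ge b\eta$, let $z'$ be the point of the segment $[p,z]$ at distance $b\eta$ from $p$, and let $y'$ serve $z'$ in $S$. By homogeneity, $\varphi_\lambda(z-z')\le\varphi_\lambda(z-p)-\kappa b\eta$. So (3) gives, uniformly in $z$,
$$h_{y'}(z)-h_y(z)\le\big((1+2L/\kappa)\theta-\kappa\big)b\eta+o(\eta)<0 .$$
Thus the cell $\Omega=\{h_y<G_{S\setminus\{y\}}\}$ lies in the ball of radius $b\eta$ about $p$. By the Lipschitz property, $G_{S\setminus\{y\}}-h_y\le2Lb\eta$. Hence
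$$\text{the contribution of }y\ \le\ 2Lb\eta\operatorname{vol}\Omega\ \le\ C(b\eta)^m,\tag{7}$$
with $C$ independent of $x$. Step 1 now gives $\operatorname{vol}\Omega\ge c\eta^k$.

*Step 4: $y$ is M-proper.* Replace $y$ by any $y'\in Y$ with $y'=\hat G(x)+O(\eta)$, and put $p'=\pi y'$. Outside $\Omega$ the gap does not grow. Over $\Omega$ the graphs of $h_y$ and $h_{y'}$ lie below $r$. Optimality therefore implies $\int_\Omega(h_{y'}-h_y)\ge0$.

We have $\varphi_\lambda(z-p')-\varphi_\lambda(z-p)=-\nabla\varphi_\lambda(z-p)\cdot(p'-p)$ unless $z-p$ is within $|p'-p|$ of one of finitely many hyperplanes. The exceptional part of $\Omega$ has volume $O(|p'-p|\eta^{k-1})$, and the error there is $O(|p'-p|)$. Let $\xi$ be the mean of $\nabla\varphi_\lambda(z-p)$ over $\Omega$. Dividing by $\operatorname{vol}\Omega$, we obtain
$$\sigma(y')-\sigma(y)\ge\xi\cdot(p'-p)-C|p'-p|^2/\eta .\tag{8}$$

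Fix $\tau\in[0,1]$, and let $u$ be a unit vector with $\xi\cdot u=|\xi|$. Since $x$ is a density point of $E$, we can choose $y'\in Y_M$ with $p'=p+\tau\eta u+o(\eta)$. Then $\sigma(y')=o(\eta)$, and (8) reads
$$\sigma(y)/\eta+\tau|\xi|\le C\tau^2+o(1).$$
As $\sigma(y)\ge-o(\eta)$ and $\tau$ is arbitrary, $\sigma(y)=o(\eta)$ and $\xi\to0$.

Now suppose that some $y'\in Y$ M-dominates $y$. This means $h_{y'}(p)<h_y(p)$, so
$$\sigma(y')-\sigma(y)<-\varphi_\lambda(p-p')\le-\kappa|p'-p| .$$
Lemma 2 at $z=p$ shows that $y'=\hat G(x)+O(\eta)$ and $|p'-p|=o(\eta)$. The right side of (8) is then at least $-o(1)|p'-p|$, a contradiction for large $\mu$.

*Step 5: counting.* Let $X_\mu$ be the set of $x\in E^\circ$ none of whose servers in $S$ is M-proper. Step 4, (6) and dominated convergence give
$$\limsup\operatorname{vol}X_\mu\le\operatorname{vol}(E^\circ\setminus E_\kappa)+C/(\theta^mb).$$
Letting $b\to\infty$ and then $\kappa\to0$ shows that $\operatorname{vol}X_\mu\to0$.

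For $S'=S\cap Y_M$ and the indicator $w$ of $\{v<r\}$, we have $\Delta_w^H(S')\le\Delta_\mu+H\eta\operatorname{vol}X_\mu$. Proposition 2 with $a=1$ and $H\to\infty$ yields
$$\liminf\eta^k|S'|\ge\Psi-k\Psi/m=\Psi/m .$$
Hence $|S'|/\mu\to1$.

Finally, fix $\kappa$ with $\operatorname{vol}E_\kappa>0$, and fix $b$ so that the bound in (6) is below $\frac12\operatorname{vol}E_\kappa$. For every large $\mu$, Step 3 then applies to some $x\in E_\kappa\setminus B_\mu$. By (7) and (1), every gain is $O(\eta^m)$. □

### 4.3 The skeleton of a convex problem

The remaining results use the following assumption.

**(C)** *$m\ge3$, the set $Y$ is a convex body with $C^2$ boundary of positive curvature, and $r_i>y_i+M\operatorname{diam}Y$ for all $y\in Y$ and $i\in I$.*

For $\lambda\ge0$ with $\lambda\cdot\mathbf 1=1$, let $y(\lambda)$ be the minimizer of $\lambda\cdot y$ on $Y$. This is a $C^1$ embedding of the weight simplex onto the Pareto front. We call $y(\mathbf 1/m)$ the *knee*.

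**Definition 5 (Skeleton)** Let $\Sigma_i=\{y(\lambda):\lambda_i=\varepsilon\}$. The *skeleton* is $\Sigma=\bigcup_i\Sigma_i$. A point $y(\lambda)\in\Sigma_i$ is *generic* if $\lambda_j\notin\{0,\varepsilon\}$ for all $j\ne i$.

Each $\Sigma_i$ has dimension $m-2$. Its generic points are dense and have full measure.

Define $A_i:\mathbb R^m\to\mathbb R^{m-1}$ by $A_iv=(\varepsilon v_i+(1-\varepsilon)v_j)_{j\ne i}$. Its kernel is $\mathbb R\mathbf g_i$. For $y(\lambda)\in\Sigma_i$ we have $\lambda\cdot v=\beta\cdot A_iv$, where $\beta=(\lambda_j/(1-\varepsilon))_{j\ne i}$ ranges over all weight vectors of $\mathbb R^{m-1}$. It follows that $A_i\Sigma_i$ is the weak Pareto front of the convex body $A_iY$, and that each of its points has exactly one preimage in $Y$.

**Lemma 4** *Assume (C).*

(a) *A point $y\in Y$ lies outside $Y+K_i$ if and only if $y=y(\lambda)$ with $\lambda_i\ge\varepsilon$. Hence $Y_M=y(\Lambda)$.*

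(b) *If $y\in Y$, $0\neq d\in\overline K_i$ and $y+d\notin Y+D$, then $y=y(\lambda)\in\Sigma_i$, $\lambda\cdot d=0$ and $d_i=\|d\|_\infty$.*

(c) *For each $\delta>0$ there is $\gamma>0$ with the following property. If $y=y(\lambda)\in\Sigma_i$, $\lambda\cdot v\le\lambda\cdot y+\gamma$, $y'\in Y$ and $A_iy'<A_iv$, then $|y'-y|<\delta$. If also $v_i\ge y_i+\delta$, then $v\in y'+K_i$.*

*Proof* Let $y\in Y$, $d\in\overline K_i$ and $y+d\notin Y+K_i$. Separate $y+d$ from the open convex set $Y+K_i$. The separating vector $\lambda$ is nonnegative on $\overline K_i\supseteq\mathbb R^m_+$. After normalization it satisfies $\lambda_i\ge\varepsilon$, $y=y(\lambda)$ and $\lambda\cdot d=0$. Conversely, a weight vector with $\lambda_i\ge\varepsilon$ is positive on $K_i$. Taking $d=0$ proves (a), since the normal at $y$ is unique.

In (b) we have $d\notin D$, so $d_i+M\min_jd_j\ge0\ge\max_jd_j+M\min_jd_j$. Thus $d_i=\max_jd_j=-M\min_jd_j=\|d\|_\infty>0$. The generator $\mathbf g_i$ therefore has a positive coefficient in $d$, and $\lambda\cdot d=0$ forces $\lambda_i=\varepsilon$.

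In (c) we have $\lambda\cdot y'<\lambda\cdot v\le\lambda\cdot y+\gamma$. The first claim follows from compactness and the uniqueness of minimizers. The second follows from the definition of $K_i$. □

By (a), $\Psi>0$ for $M>m-1$, and $\nu$ then has support $Y_M$. For $M=m-1$ the set $Y_M$ consists of the knee, which lies in every $\Sigma_i$. For $M<m-1$ it is empty.

For $y=y(\lambda)\in\Sigma_i$, the ray $y+t\mathbf g_i$ lies in the hyperplane $\lambda\cdot v=\lambda\cdot y$ and so misses $Y+K_i$. When $\varepsilon t$ slightly exceeds $\operatorname{diam}Y$, comparing $j$-th coordinates and using (C) gives
$$y+t\mathbf g_i<r,\qquad y+t\mathbf g_i\notin Y+\overline K_j\quad\text{for all }j\ne i.\tag{9}$$
So the cone of every skeleton point reaches the boundary of $Y+D$, even if the point itself is M-dominated.

**Theorem 4 (Improper points)** *Assume (C) and $M>m-1$. Every open set $U$ meeting $\Sigma$ contains at least $c_U\,\mu^{1-1/(m-1)^2}$ points of $S_\mu$ for large $\mu$, where $c_U>0$. In particular, for every finite $M'\ge M$, the number of points of $S_\mu$ outside $Y_{M'}$ is $\Omega(\mu^{1-1/(m-1)^2})$.*

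*Proof* Choose a generic $y^*\in U\cap\Sigma_i$ and $t$ as in (9). By Lemma 4(c), there is a ball $B\subset\{v<r\}$ about $y^*+t\mathbf g_i$ with the following property. A point $y\in Y$ M-dominates $v\in B$ if and only if $A_iy<A_iv$, and this can happen only for $y\in U$.

Let $N=|S_\mu\cap U|$. In a small fixed neighborhood of $A_iy^*$ on the hypersurface $A_i\Sigma_i$, choose $N+1$ points $z$ at mutual distances at least $h=c(N+1)^{-1/(m-2)}$. The normals $\beta$ at these points have coordinates bounded below by a positive constant.

If $z'\in A_iY$ and $z'<z+\gamma h\mathbf 1$, then $\beta\cdot(z'-z)\ge0$ gives $|z'-z|\le C\gamma h$. Fix $\gamma$ so that this is less than $h/2$. Then each $A_iy$ lies below points of at most one of the $N+1$ cubes $z+(0,\gamma h)^{m-1}$.

Hence, for one of these cubes, no point of $B$ over the cube is M-dominated by $S_\mu$. This part of $B$ has volume at least $ch^{m-1}$, and it is M-dominated by the point of $\Sigma_i$ over $z$. The gain bound of Theorem 3 gives $h^{m-1}\le C\mu^{-m/(m-1)}$, that is,
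$$N+1\ge c\,\mu^{m(m-2)/(m-1)^2}.$$
For the last claim take $U=\mathbb R^m\setminus Y_{M'}$. By Lemma 4(a), it contains every skeleton point with a zero weight. □

### 4.4 Tradeoff bounds of at most $m-1$

Measure each fiber $\{v+t\mathbf g_i:t\in\mathbb R\}$ of $A_i$ by $(1-\varepsilon)^{2-m}dt$. Volume in $\mathbb R^m$ is then the integral of fiber measure over $\mathbb R^{m-1}$. For $y\in\Sigma_i$, let $\ell_i(y)$ be the fiber measure of
$$\{y+t\mathbf g_i:\ t>0,\ \ y+t\mathbf g_i<r,\ \ y+t\mathbf g_i\notin Y+D\}.$$
By (9), $\ell_i>0$. Let $\nu_i$ be the measure on $\Sigma_i$ whose image under $A_i$ has surface density
$$c_{m-1}\Big(\ell_i^{\,m-2}\prod_{j\ne i}n_j\Big)^{1/(m-1)} .$$
Here $n$ is the nonnegative unit normal of $A_i\Sigma_i$, and $c_{m-1}$ is the constant of Corollary 1. Put $\nu'=\sum_i\nu_i$. This measure has support $\Sigma$ and mass $\Psi'\in(0,\infty)$. The constant $c_{m-1}$ cancels in $\nu'/\Psi'$.

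**Theorem 5 (Collapse)** *Assume (C) and $1\le M\le m-1$. Then*
$$\lim_{\mu\to\infty}\mu^{1/(m-2)}\Delta_\mu=(m-2)\Big(\frac{\Psi'}{m-1}\Big)^{(m-1)/(m-2)},$$
*and $\mu^{-1}\sum_{y\in S_\mu}\delta_y\to\nu'/\Psi'$ weakly.*

*Proof* We verify the hypotheses of Lemma 3 for $\nu'$ and $q=m-2$. Propositions 1 and 2 will be applied in $\mathbb R^{m-1}$ with the open orthant $O$ as the cone. Since $A_iY+O=A_i\Sigma_i+O$, either $A_iY$ or $A_i\Sigma_i$ may serve as the compact set.

*Lower bound.* The sets
$$U_i=\{v\in Y+K_i:\ v<r\}\setminus\bigcup_{j\ne i}(Y+K_j)$$
are disjoint. Let $w_i(z)$ be the fiber measure of $U_i$ over $z$. A point $v\in U_i$ can lie in $S+D$ only if $A_iv\in A_iS+O$. Therefore
$$\Delta(S)\ge\sum_i\Delta_{w_i}(A_iS).$$

We claim that $w_i^-\ge\ell_i(y)$ at $A_iy$ for every generic $y=y(\lambda)\in\Sigma_i$. Consider the ray $y+t\mathbf g_i$, $t>0$, and an index $j\ne i$.

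- If $\lambda_j>\varepsilon$, then $\lambda$ is positive on $\overline K_j\setminus\{0\}$, so the ray misses $Y+\overline K_j$.
- If $\lambda_j<\varepsilon$, then $y$ lies in the open convex set $Y+K_j$ by Lemma 4(a), so the ray meets its boundary at most once.

Thus all but finitely many points counted by $\ell_i(y)$ lie outside the closed sets $Y+\overline K_j$, $j\ne i$. By Lemma 4(c), every $v$ close enough to such a point and satisfying $A_iv\in A_iY+O$ belongs to $U_i$. Fatou's lemma proves the claim.

It remains to divide the price of a point among the $m$ projected problems. Let $W_i$ be the open set of points strictly closer to $\Sigma_i$ than to every other $\Sigma_j$. For continuous $a>0$ put
$$a_i(z)=\min\{a(y)1_{W_i}(y):\ y\in Y,\ A_iy=z\}.$$
These functions are lower semicontinuous, and $\sum_i\sum_{z\in A_iS}a_i(z)\le\sum_{y\in S}a(y)$. At generic $y\in\Sigma_i$ we have $a_i(A_iy)=a(y)$. Proposition 2 and Corollary 1 now give
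$$\liminf_{\eta\to0}\inf_SJ_\eta(S;a)\ge\int a^{1/(m-1)}d\nu' .$$

*Upper bound.* The set $\Gamma_i=\{v\in Y+\overline K_i:v\le r\}\setminus(Y+D)$ is compact. For $y=y(\lambda)\in\Sigma_i$, its fiber over $A_iy$ has measure $\ell_i(y)$. Indeed, if $y+t\mathbf g_i\in y'+\overline K_i$ with $y'\in Y$, then $\lambda\cdot y'\le\lambda\cdot y$, so $y'=y$ and $t\ge0$.

Let $w_i^\delta$ be the fiber measure of the closed $\delta$-neighborhood of $\Gamma_i$. It is upper semicontinuous, and $w_i^\delta(A_iy)\downarrow\ell_i(y)$ as $\delta\downarrow0$.

Choose $T_i\subset\Sigma_i$ so that $A_iT_i$ attains the bound of Proposition 1 for $w_i^\delta$. Choose an $H\eta$-net $T_0\subset\Sigma$ in the maximum norm with at most $C(H\eta)^{-q}$ points. Let $S=T_0\cup\dots\cup T_m$.

Consider $v<r$ in $(Y+D)\setminus(S+D)$. Write $v=y+d+s\mathbf 1$, where $y+d=\hat G(\pi v)$, $y\in Y$, $d\in\overline K_i$ and $s>0$. Then $y\in\Sigma_i$. This follows from Lemma 4(b) if $d\ne0$, and from $Y_M\subseteq\Sigma_i$ if $d=0$. Some point of $T_0$ is at most $y+H\eta\mathbf 1$, so $s\le H\eta$.

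The set $E$ has at most one element. So the points $v$ with $\pi v$ within $\delta$ of $E$ have total volume at most $CH\eta\delta^k$.

For all other $v$, compactness gives $\|d\|_\infty\ge\delta'$ with $\delta'=\delta'(\delta)>0$. By Lemma 4(b), $v_i\ge y_i+\delta'$ and $\lambda\cdot v=\lambda\cdot y+s$, where $y=y(\lambda)$. For small $\eta$, Lemma 4(c) shows that $A_iv\notin A_iT_i+O$, since otherwise $v\in S+D$. On the other hand $A_iv\in A_iY+O$, and $v$ is within $\delta$ of $\Gamma_i$. Hence
$$J_\eta(S;1)\le\sum_i\Big(\Delta_{w_i^\delta}(A_iT_i)/\eta+\eta^q|T_i|\Big)+CH\delta^k+CH^{-q}.$$
Let $\eta\to0$, then $\delta\to0$, then $H\to\infty$. This gives $\limsup\inf_SJ_\eta(S;1)\le\Psi'$. □

### 4.5 The limit set and summary

**Theorem 6 (Limit set)** *Assume (C). For every $M\ge1$, the sets $S_\mu$ converge to $Y_M\cup\Sigma$ in the Hausdorff metric. If $M<m-1$, a fixed neighborhood of the knee contains no point of $S_\mu$ for large $\mu$.*

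*Proof* By Theorems 1, 4 and 5, every open set meeting $Y_M\cup\Sigma$ eventually meets $S_\mu$.

Conversely, consider the points $y\in Y$ at distance at least $\delta$ from $Y_M\cup\Sigma$. By Lemma 4(b), they satisfy $h_y>G$ everywhere. By compactness there is $\gamma>0$ such that $h_y\ge G+\gamma$ on $\{x:\hat G(x)\le r\}$ for all of them.

Let $\Delta_\mu<\gamma^m$. Suppose that such a point $y$ belongs to $S_\mu$ and M-dominates some $v<r$, and put $x=\pi v$. The open box between $\hat G(x)$ and $\hat G(x)+\gamma\mathbf 1$ lies in $Y+D$ and below $r$. It must therefore meet $S_\mu+D$, which gives
$$G_{S_\mu}(x)<G(x)+\gamma\le h_y(x).$$
So another point of $S_\mu$ also M-dominates $v$, and $y$ has contribution zero. By (1) all gains vanish, and hence $\Delta_\mu=0$. For large $\mu$ this contradicts Theorem 1 or Theorem 5.

For $M<m-1$ we have $Y_M=\emptyset$ and $\varepsilon\ne1/m$, so the knee lies outside the compact limit set. □

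Table 1 collects the results for convex problems.

**Table 1** Optimal sets under assumption (C) as $\mu\to\infty$.

| | $M>m-1$ | $1\le M\le m-1$ |
|---|---|---|
| Missed volume | $\Theta(\mu^{-1/(m-1)})$ | $\Theta(\mu^{-1/(m-2)})$ |
| Support of the limit distribution | $Y_M$ | $\Sigma$ |
| Hausdorff limit | $Y_M\cup\Sigma$ | $\Sigma$ |
| Share of M-proper points | tends to 1 | tends to 0 |
| Knee | point of largest density | avoided if $M<m-1$ |

## 5 Conclusion

The two predictions of [5] hold asymptotically for every compact problem with $\Psi>0$, a condition that requires $M>m-1$. Almost all optimal points then obey the tradeoff bound, and their density grows strictly with balance.

Under assumption (C), the word "almost" cannot be dropped. With three objectives and $M>2$, at least a constant times $\mu^{3/4}$ points exceed any fixed bound. Lowering $M$ below $m-1$ removes the points from the knee altogether. For $M=1$, they accumulate exactly where one objective carries half of the total weight. To favor balanced solutions on such problems, the bound $M$ must therefore grow at least linearly with the number of objectives.

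Our results concern exact maximizers for large $\mu$, not the behavior of a particular algorithm. The exact value of $\psi$ for $m\ge3$ remains open, as does the question whether the exponent in Theorem 4 is sharp.
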